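# Sharpen Each Sample: A $d^{3/4}$ Step Bound for Adaptive Euler Sampling with Re-Noising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow matching models are commonly sampled by Euler's method on a time grid shared by all samples. For general data, the known guarantees for Euler-type samplers require a number of steps linear in the dimension $d$. We show that choosing the steps separately for each sample gives a sublinear bound. Our sampler, ProbeEuler, alternates Euler steps with Gaussian re-noising and sets its step size from finite differences of the model.

Consider straight-line flow matching from independent Gaussian noise, any data with $\mathbb E|X|^2\le d$, and a model with $L^2$ error $\varepsilon_{\rm sc}\le\varepsilon/\mathrm{polylog}$. ProbeEuler samples the early-stopped law to total variation error $\varepsilon$ with
$$\widetilde O\big(d^{3/4}/\varepsilon+d\,\varepsilon_{\rm sc}^2/\varepsilon^4\big)$$
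expected evaluations. No Lipschitz or stability assumption is needed. At constant accuracy, and when also $\varepsilon_{\rm sc}\ge d^{-1/8}$, this matches a known lower bound for all samplers up to logarithms.

We also determine the worst-case price of a shared grid for the mean-square Euler risk along exact trajectories. Unit risk takes $\widetilde\Theta(d)$ steps offline and $\widetilde\Theta(d^{3/4})$ steps online.

## 1 Introduction

Flow matching generates data by integrating a learned velocity field [11]. Every evaluation of the field is expensive, so the placement of a limited number of Euler steps matters. Gupta, Lim, Yu and Erichson [1] proposed SharpEuler, which measures how fast the velocity changes along calibration trajectories and turns the average into one fixed grid.

Their analysis leaves two issues open. It assumes an Euler stability constant whose standard bound is exponential in the Lipschitz constant. It also compares fixed grids only with each other, although different samples may turn sharply at different times.

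Without regularity assumptions on the data, the best bounds we know for Euler-type samplers are $\widetilde O(d/\varepsilon)$ [5, 6]. Chen et al. [2] recently reached $\widetilde O(\sqrt d)$ by combining adaptive steps, a high-order predictor and rejection sampling on path space. They observe that adaptive steps alone do not improve the usual Girsanov bound. This leads to our question:

> *If each sample may place its own steps, how far can Euler's method go?*

**Contributions.**

- **Sublinear Euler sampling.** For arbitrary data with $\mathbb E|X|^2\le d$ and a sufficiently $L^2$-accurate model, adaptive Euler with re-noising samples the early-stopped law with $\widetilde O(d^{3/4}/\varepsilon)$ expected evaluations (Theorem 1). To our knowledge this is the first sublinear bound for an Euler-type sampler on general data.
- **Optimality among all samplers.** At constant accuracy and model error between $d^{-1/8}$ and $1/\mathrm{polylog}$, no sampler improves on its worst-case cost by more than logarithms (Corollary 2).
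- **The price of a shared grid.** For the mean-square Euler risk on a unit interval of log signal-to-noise ratio, the worst-case budget has exponent $1$ offline and $3/4$ online (Theorem 3).

For smaller model errors, the bound of [2] remains better than ours. The lower bounds of Theorem 3 concern the Euler risk, not the law of the output.

## 2 Background and Problem Setup

Let $X\sim\mu$ and $Z\sim\mathcal N(0,I_d)$ be independent. Flow matching uses $x_t=tX+(1-t)Z$ and the velocity $u(x,t)=\mathbb E[X-Z\mid x_t=x]$. We work in the coordinates
$$s=\log\frac t{1-t},\qquad y=\frac{x_t}{1-t}=e^sX+Z,$$
and call $s$ the level. Let $p_s$ be the law of $y$, and put $m_s(y)=\mathbb E[e^sX\mid y]$. Since $m_s=e^s(x+(1-t)u)$, evaluating $m$ is the same as evaluating $u$.

The Euler step $x\mapsto x+(t'-t)u(x,t)$, from level $s$ to level $s+h$, is exactly
$$T_{s,h}(y)=y+(e^h-1)\,m_s(y).$$
Re-noising by $\tau\ge 0$ is the random map
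$$N_\tau y=e^{-\tau}y+\sqrt{1-e^{-2\tau}}\;\xi,\qquad \xi\sim\mathcal N(0,I).$$
It costs no evaluation and sends $p_s$ exactly to $p_{s-\tau}$.

We measure local sharpness by
$$\Psi_s(y)=\big(d+\|\nabla m_s(y)\|_F^2\big)^{1/2},\qquad \theta(s)=\mathbb E_{p_s}\Psi_s^2 .$$

**Problem setup.** Fix $\delta,\varepsilon\in(0,\tfrac12)$ and $s_{\max}=\frac12\log(1/\delta)$. We are given a measurable model $\widehat m$ and a number $\varepsilon_{\rm sc}$, and we assume only:

- **(A1)** $\mathbb E|X|^2\le d$.
- **(A2)** $\mathbb E_{p_s}|\widehat m_s-m_s|^2\le\varepsilon_{\rm sc}^2$ for all $s\le s_{\max}$.

The goal is to sample $\mu_\delta=\mu*\mathcal N(0,\delta I)$ within total variation $\varepsilon$. This is the setting of [2].

## 3 ProbeEuler: An Online Sharpness-Aware Sampler

### 3.1 Blocks

Let $\ell=\lceil C_0\log(2d/(\delta\varepsilon))\rceil$, where $C_0$ is a large absolute constant. Set
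$$\eta=\frac{\varepsilon}{4d^{1/4}}+\frac{\ell^{10}\varepsilon_{\rm sc}^2}{\varepsilon^2},\qquad H=\frac{\varepsilon^2}{\ell^{10}\eta d},\qquad \tau_0=\frac1{d\ell^8}.$$
Let $K$ be the largest power of two not exceeding $1/(\ell^3H\sqrt d)$.

Put $L=\lceil 2(s_{\max}+\log(1/H))/H\rceil$. Draw $\omega$ uniformly from $[0,H/2]$ and define
$$s_i=s_{\max}-(L+1-i)H/2-\omega,\qquad i=0,\dots,L .$$

### 3.2 Online sampling

Start from $y\sim\mathcal N(0,I)$. For $i=0,\dots,L-1$, with $s=s_i$, do the following.

1. **Probe.** Draw $\ell$ independent copies $w_1,\dots,w_\ell$ of $N_{\tau_0}y$, and set
$$\widehat\Psi=\max_{n\le\ell}\frac{|\widehat m_{s-\tau_0}(w_n)-e^{-\tau_0}\widehat m_s(y)|}{\sqrt{1-e^{-2\tau_0}}}.$$
2. **Allocate.** Let $k\in\{1,2,4,\dots\}$ be minimal with $k\ge\min\{K,\widehat\Psi/\sqrt d\}$. Put $h=H/k$.
3. **Step.** For $j=0,\dots,k-1$, replace $y$ by
$$N_{\eta h}\big(y+(e^h-1)\,\widehat m_{s+(1-\eta)jh}(y)\big).$$
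4. **Re-noise.** Replace $y$ by $N_{(1/2-\eta)H}\,y$, which is at level $s_{i+1}$.

Return $e^{-s_L}y$. If the number of evaluations would exceed $B_{\max}=\ell^3/(\varepsilon H)$, stop and return $0$.

## 4 Why ProbeEuler: Three Principles

This section explains the argument informally and then states the main theorem. Proofs are in Appendix B.

### 4.1 Numerical principle

> *Principle I: Sharpness at the start of a step controls the step.*

One change-of-variables identity (Lemma 4) has three consequences.

- An Euler step of size $h$ misplaces a fraction $O(h^2\Psi^2)$ of the mass.
- It moves the posterior of $X$ by $O(h^2\theta)$ in average KL divergence.
- With high probability, no significant posterior weight grows at a rate above $\widetilde O(\Psi)$.

By the last fact, a block that starts with $H\Psi\ll1$ contains no hidden sharp turn. In such a block, the squared change of the prediction over a step is at most a constant times $\Psi$ times the KL divergence.

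### 4.2 Allocation principle

> *Principle II: Sharpness can reach order $d$, but its time average is $O(\sqrt d)$.*

The integral of $\theta$ over a unit interval is $O(d)$. Taking $k\approx\Psi/\sqrt d$ therefore costs only $\widetilde O(1)$ steps per block on average.

This refinement replaces the factor $\Psi$ in Principle I by $\sqrt d$. The integrated squared velocity error becomes $\widetilde O(H^2d^{3/2})$, which is the source of the exponent $3/4$.

### 4.3 Statistical principle

> *Principle III: Noise added at common times lets errors from different blocks add in squares.*

We compare ProbeEuler with a reference chain that takes $K$ exact-velocity steps in every block. In a sharp block, both chains use $K$ steps, so no stability estimate is needed. In a quiet block, their endpoints are close, and Step 4 hides the difference. The weaker noise in Step 3 hides the model error.

**Theorem 1 (Sublinear Euler sampling).** *Assume (A1), (A2) and $\varepsilon_{\rm sc}\le\varepsilon\ell^{-6}$. The output of ProbeEuler is within total variation $\varepsilon$ of $\mu_\delta$. Its expected number of evaluations, including probes, is at most*
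$$\ell^{23}\left(\frac{d^{3/4}}{\varepsilon}+\frac{d\,\varepsilon_{\rm sc}^2}{\varepsilon^4}\right),$$
*and no run uses more than $1/\varepsilon$ times this number.*

Write $\mathsf H^2(p,q)=\int(\sqrt p-\sqrt q)^2\le2\,\mathrm{TV}(p,q)$. Theorem 1.2(i) of [2], with its trade-off parameter set to $100\varepsilon_{\rm sc}^2$, gives the following. If $0<\varepsilon_{\rm sc}\le1/10$, any sampler that guarantees $\mathsf H\le1/10$ under (A1) and (A2) has worst-case expected query count $\Omega(d\,\varepsilon_{\rm sc}^2)$. Taking $\varepsilon=1/200$ in Theorem 1 yields:

**Corollary 2 (Optimality).** *Suppose $d^{-1/8}\le\varepsilon_{\rm sc}\le\ell^{-6}/200$. Among all samplers that reach total variation $1/200$ under (A1) and (A2), ProbeEuler has optimal worst-case expected cost up to a factor $O(\ell^{23})$.*

## 5 Offline Versus Online Grids

Let $\mu$ be compactly supported, and let $\dot Y_s=m_s(Y_s)$ be the exact flow, so that $Y_s\sim p_s$. An Euler step freezes the prediction $\bar x_s=e^{-s}m_s(Y_s)$. In the original time variable, the trajectory acceleration used in [1] equals $(1-t)^{-1}d\bar x/dt$.

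For a grid $0=s_0<\dots<s_B=1$, define the mean-square Euler risk
$$\mathcal R=\mathbb E\sum_{j<B}\int_{s_j}^{s_{j+1}}|\bar x_s-\bar x_{s_j}|^2\,ds .$$

An *offline* grid may depend arbitrarily on $\mu$ and may be random, but is independent of $Y$. An *online* grid may also depend on $Y$. Let $B_{\rm off}(d)$ and $B_{\rm on}(d)$ be the suprema, over compactly supported $\mu$, of the smallest $\mathbb EB$ that achieves $\mathcal R\le1$.

**Theorem 3 (Price of a shared grid).** *For all large $d$, with absolute constants $c,C>0$,*
$$\frac{c\,d}{\log d}\le B_{\rm off}(d)\le Cd,\qquad \frac{c\,d^{3/4}}{\log^3d}\le B_{\rm on}(d)\le Cd^{3/4}.$$

The online upper bound uses only the past of the trajectory. The online lower bound holds even for grids that see its future. The proof is in Appendix C.

## 6 Conclusion

Euler steps, placed per sample and combined with re-noising, suffice for sublinear sampling under second-moment and $L^2$-accuracy assumptions. In the range of model errors in Corollary 2, higher-order solvers can save only logarithmic factors. For the mean-square Euler risk, sharing one grid costs a factor $d^{1/4}$ in the worst case, up to logarithms.

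# Appendix

Appendix A discusses related work. Appendix B proves Theorem 1, and Appendix C proves Theorem 3.

## A Related Work

**Schedules and first-order samplers.** Offline schedule design is studied in [1, 12]. Bounds linear in $d$ appear in [4, 5, 6]. Sublinear bounds such as those of [9, 10] rely on Lipschitz-type conditions.

Alternating flow steps with re-noising comes from [8], and using noise to turn a displacement into a total variation bound is the approach of [9]. The density identity behind Lemma 4 is Theorem 3 of [7], following the density-ratio method of [6].

**Adaptive samplers and lower bounds.** The closest work is [2]. We take from it the idea of dyadic steps inversely proportional to the Frobenius norm of the posterior covariance, estimated by small random perturbations. That paper also shows that this norm remains controlled over a step, and it establishes the trade-off between cost and model error.

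Random codebooks of hidden size come from [3], and mixtures over their sizes appear in [2, 13].

**Positioning.** Our contribution is that Euler steps suffice, with no high-order predictor and no rejection step. The new ingredients are the two noise strengths, the comparison with a fine Euler chain, and the control of quiet blocks through the density identity.

**Limitations.** ProbeEuler is stochastic, and its logarithmic factors are not optimized. We report no experiments. We do not prove that $d^{3/4}$ is necessary for the output law of an adaptive Euler sampler. Nor do we rule out a sublinear offline Euler sampler whose errors cancel.

## B Proof of Theorem 1

We write $\lesssim$ for inequality up to an absolute constant. At a point $(s,y)$, let $\nu$ be the posterior law of $X$, and define
$$Z=y-e^sX,\qquad V=Z-\mathbb E_\nu Z,\qquad M=\mathbb E_\nu VV^\top,\qquad G=\operatorname{tr}M-\langle Z,V\rangle .$$
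Then $V=m_s(y)-e^sX$, $M=\nabla m_s(y)$, $\mathbb E_\nu G=0$ and $\operatorname{tr}M\le\Psi^2/2$.

### B.1 Two identities

In this subsection, $\mu$ is any compactly supported law.

**Lemma 4 (Euler identity).** *Let $b=e^h-1$ and $T=T_{s,h}$. Let $\nu'$ be the posterior at $(s+h,Ty)$, and put $\mathrm{kl}=\mathrm{KL}(\nu\|\nu')$. Then $\nu'\propto e^f\nu$, where $f=bG-b^2|V|^2/2$. Moreover:*

- *(a) $T_\#(e^{-b^2\Psi^2}p_s)\le p_{s+h}$;*
- *(b) $\mathbb E_{p_s}\mathrm{kl}\le b^2\theta(s)$;*
- *(c) $\mathbb E_{p_s}[e^{-b^2\Psi^2}\,\mathbb E_\nu e^f]\le1$.*

*Proof.* We have $Ty-e^{s+h}X=Z+bV$. This gives the formula for $\nu'$, as well as
$$\frac{p_{s+h}(Ty)}{p_s(y)}=e^{-b\operatorname{tr}M}\,\mathbb E_\nu e^f,\qquad \mathrm{kl}=\log\mathbb E_\nu e^f+\tfrac{b^2}2\operatorname{tr}M .$$

The map $T$ is the gradient of a strongly convex function, so it is a diffeomorphism. Hence
$$R(y)=\frac{p_{s+h}(Ty)\det(I+bM)}{p_s(y)}$$
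has mean one under $p_s$. The inequality $\log(1+x)\ge x-x^2/2$ for $x\ge0$ gives $R\ge\exp(\mathrm{kl}-b^2\Psi^2)$.

Now (a) follows from $\mathrm{kl}\ge0$, (b) from Jensen's inequality, and (c) from $\mathrm{kl}\ge\log\mathbb E_\nu e^f$. ∎

Since re-noising preserves the family $p_s$, part (a) can be iterated.

**Domination.** Start from $p_s$ and apply a fixed sequence of exact-velocity Euler steps and re-noisings. Weight each path by $\exp(-\sum b^2\Psi^2)$, with one term for the start of each Euler step. The weighted law of the endpoint is at most $p$ at its level.

**Lemma 5 (Budget).** *For $s<s'$, we have $\int_s^{s'}\theta\le2d(s'-s)+d/2$.*

*Proof.* The stochastic localization identity for the posterior covariance (see [4]) reads, in our coordinates,
$$\tfrac{d}{ds}\,\mathbb E\operatorname{tr}M=2\,\mathbb E\operatorname{tr}M-2\,\mathbb E\|M\|_F^2 .$$
Integrate, using $0\le\mathbb E\operatorname{tr}M\le\mathbb E|Z|^2=d$. ∎

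### B.2 Reduction and conventions

Put $P=2d\ell/(\delta\varepsilon)$. The parameters satisfy
$$\eta\le\tfrac14,\quad Hd^{3/4}\le4\varepsilon\ell^{-10},\quad \eta Hd=\varepsilon^2\ell^{-10},\quad \varepsilon_{\rm sc}^2/\eta\lesssim\varepsilon^2\ell^{-10},\quad L\lesssim\ell/H. \tag{1}$$

We may assume $|X|\le P^{50}$. To see this, write $\mu=(1-q)\mu'+q\mu''$, where $\mu'$ is $\mu$ conditioned on that ball and $q\le dP^{-100}$. With $w=qp_s''/p_s$,
$$m_s-m_s'=w\big[(y-m_s')-(y-m_s'')\big].$$
Both vectors in brackets are conditional means of a standard Gaussian. Also $p_s'\le2p_s$ and $\mathbb E_{p_s}w=q$. Jensen's inequality and Cauchy–Schwarz give
$$\mathbb E_{p_s'}|m_s-m_s'|^2\lesssim d\sqrt q .$$
Thus $\mu'$ satisfies (A1), and it satisfies (A2) with an error that still obeys (1). The target changes by at most $q$ in total variation. From now on $\mu$ denotes $\mu'$, and $\varepsilon_{\rm sc}$ denotes this new error.

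Call a quantity *negligible*, written $\mathrm{negl}$, if it is at most $P^Ce^{-\ell/C}$ for an absolute constant $C$ independent of $C_0$. We choose $C_0$ last. Negligible quantities are then below any required power of $1/P$, and $\ell$ exceeds any required constant.

Write $\nu'\preceq_\alpha\nu$ if $\nu'$ is at most $e^\alpha\nu$ plus a measure of negligible mass. For posteriors at levels within distance one,
$$\nu'\preceq_{O(1)}\nu\quad\Longrightarrow\quad\Psi'\lesssim\Psi. \tag{2}$$
Indeed, in the semidefinite order,
$$M'\le e^2\,\mathbb E_{\nu'}VV^\top\le CM+\mathrm{negl}\cdot I,$$
because $|V|\le P^C$.

### B.3 Local estimates

Call $y$ *regular* at level $s$ if
$$\mathbb E_\nu e^{|Z|^2/4}\le e^{d+\ell}\qquad\text{and}\qquad\mathbb E_\nu e^{G/(32\Psi)}\le e^\ell. \tag{3}$$

**Lemma 6.** *Irregular points have negligible $p_s$-measure.*

*Proof.* The first condition follows from $\mathbb Ee^{|Z|^2/4}=2^{d/2}$ and Markov's inequality.

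For the second, choose a power of two $b\in(\frac1{16\Psi},\frac1{8\Psi}]$. Since $1\le\Psi\le P^C$, there are $O(\ell)$ possible values. Lemma 4(c) and a union bound give $\mathbb E_\nu e^f\le e^{\ell+1}$ outside a negligible set.

The first condition and Jensen's inequality give
$$\mathbb E_\nu e^{b^2|V|^2/2}\le\big(\mathbb E_\nu e^{b^2|Z|^2}\big)^2\le e^{8b^2(d+\ell)}\le e^{\ell/4}.$$
By Cauchy–Schwarz, $\mathbb E_\nu e^{bG/2}\le e^\ell$. Since $1/(32\Psi)\le b/2$, Jensen's inequality finishes the proof. ∎

At a regular point, define the core
$$\mathcal C=\{|Z|^2\le4d+12\ell,\ \ G\le96\ell\Psi\}.$$
Then $\nu(\mathcal C^c)\le2e^{-2\ell}$, and $|V|^2+|G|\lesssim d\ell$ on $\mathcal C$. Also, by (3),
$$\mathbb E_\nu|G|=2\,\mathbb E_\nu G_+\lesssim\ell\Psi. \tag{4}$$

**Lemma 7 (One Euler step).** *Suppose $y$ is regular and $b\Psi\le\ell^{-3/2}$. In the notation of Lemma 4,*
$$\nu'\preceq_{97b\ell\Psi}\nu,\qquad \mathrm{kl}\lesssim b\ell\Psi,\qquad |m_{s+h}(Ty)-e^hm_s(y)|^2\lesssim\Psi\,\mathrm{kl}+\mathrm{negl}.$$

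*Proof.* Let $\rho=d\nu'/d\nu$. Jensen's inequality gives $\mathbb E_\nu e^f\ge e^{-b\Psi}$, so $\rho\le e^{bG+b\Psi}$.

On $\mathcal C$ we therefore have $\rho\le e^{97b\ell\Psi}\le e$. By (3) and Jensen's inequality, $\mathbb E_\nu\rho^2\lesssim1$, so $\nu'(\mathcal C^c)$ is negligible. This proves the first claim. The second follows from $\log\mathbb E_\nu e^{bG}\le32b\ell\Psi$.

The vector in the third claim is $-e^h\,\mathbb E_\nu[V(\rho-1)]$. Restrict it to $\mathcal C$ at negligible cost. Cauchy–Schwarz bounds its squared norm by a constant times
$$\|M\|_{\rm op}\,\mathbb E_\nu[(\rho-1)^2\mathbf 1_{\mathcal C}].$$
For $\rho\le e$ we have $(\rho-1)^2\lesssim\rho-1-\log\rho$. The right side is nonnegative everywhere and has mean $\mathrm{kl}$. ∎

**Lemma 8 (Weak re-noising).** *Let $y$ be regular and $0\le\tau\le\tau_0$. Put $a=e^{-\tau}$, $\sigma^2=1-a^2$, $w=ay+\sigma\xi$ and $D=m_{s-\tau}(w)-am_s(y)$. Except with negligible probability over $\xi$:*

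- *(a) $\Psi_{s-\tau}(w+r)\lesssim\Psi$ for all $|r|\le(d\ell)^{-1/2}$;*
- *(b) $|D-\sigma M\xi|\le\sigma\Psi/\ell+\mathrm{negl}$, and $|D|\le\ell\sigma\Psi+\mathrm{negl}$.*

*Here $M$ and $\Psi$ are taken at $(s,y)$.*

*Proof.* (a) The posterior at $w+r$ is proportional to $e^{f_r}\nu$, where
$$f_r=\tfrac{\sigma^2}2|Z|^2-a\langle V,\sigma\xi+r\rangle .$$
Its normalizing constant is at least $e^{\mathbb E_\nu f_r}\ge1$. By (3) and Jensen's inequality,
$$\mathbb E_\xi\mathbb E_\nu\sup_re^{2f_r}\le\mathbb E_\nu\exp\Big(\sigma^2|Z|^2+2\sigma^2|V|^2+\tfrac{|V|^2}{d\ell}+1\Big)\lesssim1 .$$

Let $\mathcal C'=\mathcal C\cap\{|\langle V,\xi\rangle|\le\ell^{3/2}\sqrt d\}$. The Gaussian tail bound gives $\mathbb E_\xi\,\nu(\mathcal C'^c)\lesssim e^{-2\ell}$. By Markov's inequality and Cauchy–Schwarz, outside a negligible event,
$$\nu(\mathcal C'^c)\le e^{-\ell},\qquad \sup_r\mathbb E_\nu[e^{f_r}\mathbf 1_{\mathcal C'^c}]\le e^{-\ell/4}. \tag{5}$$
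On $\mathcal C'$ we have $f_r\lesssim1$. Part (a) now follows from (2).

(b) Take $r=0$, and put $\kappa=\sigma\sqrt d\le\sqrt2\,\ell^{-4}$. Since $|Z|^2=|\mathbb E_\nu Z|^2+2\langle Z,V\rangle-|V|^2$, the tilt $e^{f_0}$ is a constant of order one times $e^g\mathcal E$, where
$$g=-\sigma^2G-\tfrac{\sigma^4}2|V|^2,\qquad \mathcal E=\exp\Big(-a\sigma\langle V,\xi\rangle-\tfrac{a^2\sigma^2}2|V|^2\Big).$$
Thus
$$D=-a\,\frac{\mathbb E_\nu[Ve^g\mathcal E]}{\mathbb E_\nu[e^g\mathcal E]}.$$

On $\mathcal C'$ we have $|g|+|\log\mathcal E|\lesssim\kappa\ell^{3/2}$. By (5), the denominator is $1+O(\kappa\ell^{3/2})+\mathrm{negl}$. By (4) and (5), replacing $e^g$ by $\mathbf 1_{\mathcal C}$ in the numerator changes it by $O(\kappa\ell^{3/2}\sigma\Psi)+\mathrm{negl}$.

Expand $\mathbb E_\nu[V\mathcal E\mathbf 1_{\mathcal C}]=\sum_nF_n(\xi)$ in Hermite polynomials. The terms of degree at most one equal $-a\sigma M\xi$ up to a negligible error. For $n\ge2$, with $V'$ an independent copy of $V$,
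$$\mathbb E_\xi|F_n|^2=\frac{(a\sigma)^{2n}}{n!}\,\mathbb E\big[\langle V,V'\rangle^{n+1}\mathbf 1_{\mathcal C\times\mathcal C}\big]\le\frac{\sigma^{2n}}{n!}(Cd\ell)^{n-1}\|M\|_F^2 .$$

Gaussian hypercontractivity states that $\|\sum F_n\|_{L^q}^2\le\sum(q-1)^n\|F_n\|_{L^2}^2$. With $q=\ell$ and Markov's inequality, it gives
$$\Big|\sum_{n\ge2}F_n\Big|\lesssim\kappa\ell^{3/2}\sigma\Psi$$
except with probability $e^{-\ell}$.

Finally, $|M\xi|\lesssim\sqrt\ell\,\Psi$ outside a negligible event. Altogether $D=\sigma M\xi+O(\kappa\ell^2\sigma\Psi)+\mathrm{negl}$, which proves (b). ∎

### B.4 One block

Fix a level $s$, let $y\sim p_s$, and write $\Psi_0=\Psi_s(y)$.

**Lemma 9 (Probes).** *There is a variable $\zeta\ge0$ with $\mathbb E\zeta^2\lesssim\ell^9d\,\varepsilon_{\rm sc}^2$ such that, outside a negligible event, $\widehat\Psi\le2\ell\Psi_0+\zeta$ and*
$$k<K\quad\Longrightarrow\quad\Psi_0\le8k\sqrt d\ \text{ or }\ \Psi_0\le4\zeta. \tag{6}$$

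*Proof.* Let $\zeta$ be the largest change in a normalized probe vector when $\widehat m$ is replaced by $m$. Each $w_n$ has law $p_{s-\tau_0}$, so $\mathbb E\zeta^2\lesssim\ell\varepsilon_{\rm sc}^2/\tau_0$. The upper bound on $\widehat\Psi$ follows from Lemma 8(b).

By the Paley–Zygmund inequality, $|M\xi|\ge\|M\|_F/\sqrt2$ with probability at least $1/12$. Outside a negligible event, this holds for one of the $\ell$ probes. Lemma 8(b) then gives
$$\Psi_0\le2(\sqrt d+\widehat\Psi+\zeta).$$
If $k<K$, then $\widehat\Psi\le k\sqrt d$, and (6) follows. ∎

We now couple all step counts. Let $W$ be independent of $y$, with
$$dW=-\eta W\,dt+\sqrt{2\eta}\,d\mathsf B,\qquad W(0)=0,$$
where $\mathsf B$ is a Brownian motion. For each power of two $k\le K$, put $h=H/k$, $a=e^{-\eta h}$ and $b=e^h-1$. Define $y_0^k=y$ and
$$y_{j+1}^k=a\big(y_j^k+b\,m_{s+(1-\eta)jh}(y_j^k)\big)+W((j+1)h)-aW(jh).$$
This is Step 3 with the exact velocity and a fixed $k$.

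**Lemma 10 (Quiet blocks).** *There are variables $\Lambda_k\ge0$ and an event $\mathcal G$, equal to $\{H\Psi_0\le\ell^{-2}\}$ minus a negligible event, such that for every power of two $k\le K$:*

- *(a) Restricted to $\mathcal G$, the law of $y_j^k$ is at most $2p_{s+(1-\eta)jh}$.*
- *(b) On $\mathcal G$, we have $\Lambda_k\lesssim\ell H\Psi_0$ and*
$$H^{-1}|y_k^k-y_K^K|^2\lesssim H\Psi_0\Lambda_k+\ell^2\eta H^2\Psi_0^2+\mathrm{negl}.$$
- *(c) $\mathbb E[\Lambda_k\mathbf 1_{\mathcal G}]\lesssim H^2k^{-3}\sum_{j<k}\theta(s+jH/k)$.*

*Proof.* Work on $\{H\Psi_0\le\ell^{-2}\}$, and let $\nu_0$ be the posterior at $y$.

*Step 1: noiseless paths stay quiet.* Let $z_0=y$ and $z_{j+1}=T_{s+jh,h}(z_j)$. Interpolate by partial Euler steps:
$$z^k(t)=T_{s+jh,\,t-jh}(z_j),\qquad jh\le t\le(j+1)h .$$

Suppose $z_0,\dots,z_{j-1}$ are regular. We claim that every posterior $\nu$ on this path, up to time $jh$, satisfies
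$$\nu\preceq_{1/10}\nu_0,\qquad\text{and hence}\qquad\Psi\lesssim\Psi_0. \tag{7}$$
This follows by induction. While (7) holds, Lemma 7 adds $O(h\ell\Psi_0)$ to the exponent in each step, and the total is $O(H\ell\Psi_0)\le1/10$.

By (7), the domination weight up to $z_j$ is at least $1/2$. On this event the law of $z_j$ is therefore at most $2p_{s+jh}$, and Lemma 6 shows that $z_j$ is irregular with negligible probability. Remove these events for all $j$ and $k$.

*Step 2: noiseless paths stay close.* Let $t_i=iH/K$ for $0\le i<K$. If $t_i\in[jh,(j+1)h)$, let $\mathrm{kl}_i$ be the divergence of Lemma 4 for the partial step from $z_j$ to $z^k(t_i)$. Set
$$\Lambda_k=K^{-1}\sum_i\mathrm{kl}_i .$$
Lemma 7 gives $\Lambda_k\lesssim\ell H\Psi_0$. Lemma 4(b) and the bound on the law of $z_j$ give (c).

Let $\nu$ and $\tilde\nu$ be the posteriors at $z^k(t_i)$ and $z^K(t_i)$. On the segment between these points, the posterior is proportional to $\nu^\alpha\tilde\nu^{1-\alpha}$. This lies between $\min(\nu,\tilde\nu)$ and $\max(\nu,\tilde\nu)$.

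By (7), the maximum is at most $e^{1/10}\nu_0$ plus negligible mass. The minimum thus has mass at least $2-e^{1/10}-\mathrm{negl}\ge1/2$. So (2) gives $\|M\|_{\rm op}\lesssim\Psi_0$ on the whole segment.

Put $\Delta_i=|z^k(t_i)-z^K(t_i)|$, with $t_K=H$. The coarse path satisfies
$$z^k(t_{i+1})=z^k(t_i)+(e^{H/K}-1)\,e^{t_i-jh}m_{s+jh}(z_j).$$
Lemma 7 therefore gives
$$\Delta_{i+1}\le\Big(1+\frac{CH\Psi_0}K\Big)\Delta_i+\frac{CH}K\sqrt{\Psi_0\,\mathrm{kl}_i}+\mathrm{negl}.$$
Summing and applying Cauchy–Schwarz,
$$|z^k(H)-z^K(H)|^2\lesssim H^2\Psi_0\Lambda_k+\mathrm{negl}. \tag{8}$$

*Step 3: adding the weak noise.* Put $w_j=a^jz_j+W(jh)$. This is a re-noising of $z_j$ by $\eta jh\le\tau_0$, with noise independent of $z_j$. Remove the exceptional events of Lemma 8 for all $j$ and $k$. What remains is $\mathcal G$.

The difference $r_j=y_j^k-w_j$ satisfies
$$r_{j+1}=a\big(r_j+b\,[m(y_j^k)-m(w_j)]+b\,D_j\big),$$
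where $m$ is taken at level $s+(1-\eta)jh$ and $D_j$ is the response in Lemma 8. As long as $|r_j|\le(d\ell)^{-1/2}$, that lemma gives
$$|r_{j+1}|\le(1+Ch\Psi_0)|r_j|+Ch\ell\sqrt{\eta H}\,\Psi_0+\mathrm{negl}.$$
Hence
$$|r_j|\lesssim\ell H\Psi_0\sqrt{\eta H}+\mathrm{negl}. \tag{9}$$
This is $O(\sqrt{\tau_0}/\ell)$, so the restriction on $|r_j|$ holds throughout.

Lemma 8(a) now gives $\Psi(y_j^k)\lesssim\Psi_0$, and domination proves (a). The term $W(H)$ cancels in $y_k^k-y_K^K$, so (8) and (9) prove (b). ∎

### B.5 Combining the blocks

We use a standard stopped form of the chain rule.

**Lemma 11.** *Let $\mathbb P$ and $\mathbb Q$ be laws of a finite random sequence. Let $c_n$ be the KL divergence of the $n$th conditional law under $\mathbb P$ from that under $\mathbb Q$, given the past. If $\beta=\mathbb E_{\mathbb P}\min(1,\sum_nc_n)$, then $\mathrm{TV}(\mathbb P,\mathbb Q)\le3\sqrt\beta$.*

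*Proof.* Let $\mathbb Q'$ use the $n$th kernel of $\mathbb Q$ if $c_1+\dots+c_n\le1$, and that of $\mathbb P$ otherwise. The chain rule and Pinsker's inequality give $\mathrm{TV}(\mathbb P,\mathbb Q')\le\sqrt{\beta/2}$. Also
$$\mathrm{TV}(\mathbb Q',\mathbb Q)\le\mathbb Q'\Big(\sum_nc_n>1\Big)\le\beta+\sqrt{\beta/2}.$$
Add the two bounds. ∎

**Proof of Theorem 1.**

*The two laws.* Let $\mathbb Q$ describe ProbeEuler without its budget cap. The reference law $\mathbb P$ draws the same offset $\omega$ and starts from $p_{s_0}$. In each block it reveals, in order:

1. the probes and $k$, computed with $\widehat m$;
2. the points $y_1^k,\dots,y_k^k$;
3. the rest of $W$;
4. the next state $N_{(1/2-\eta)H}\,y_K^K$.

Under $\mathbb Q$, we draw item 3 from the same conditional kernel and ignore it. Under $\mathbb P$, the block endpoints follow the $K$-step exact-velocity chain, whatever the probes return.

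The initial divergence is at most $e^{2s_0}d/2\le H^2d/2$. All other nonzero divergences come from Gaussian shifts. Their sum in block $i$ is
$$\mathsf C_i\lesssim\frac{H}{k\eta}\sum_{j<k}|(\widehat m-m)(y_j^k)|^2+\frac{|y_k^k-y_K^K|^2}H. \tag{10}$$

For every fixed $t\in[0,H]$, Lemma 5 and the random offset give
$$\mathbb E_\omega\sum_{i<L}\theta(s_i+t)\lesssim d\ell/H. \tag{11}$$

*The reference chain.* Using auxiliary coins, kill the $K$-step chain at each Euler step with probability $1-e^{-b^2\Psi^2}$. Given $\omega$, domination shows that the surviving law at every node is at most $p$ at that level.

By (11), the total killing probability satisfies
$$\pi\lesssim Hd\ell/K\lesssim\ell^4H^2d^{3/2}.$$
The final level is within $H$ of $s_{\max}$, and changing a Gaussian variance by a factor $e^{O(H)}$ costs $O(H\sqrt d)$ in total variation. The reference output is therefore within $\pi+O(H\sqrt d)$ of $\mu_\delta$.

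*Blocks with $k=K$.* To bound $\beta$, pay $\pi$ and restrict to survival. When $k=K$, the last term of (10) vanishes. By domination and (A2), the first term contributes $O(H\varepsilon_{\rm sc}^2/\eta)$.

*Blocks with $k<K$.* The surviving law at the start of the block is at most $p_{s_i}$, so we may compute with $y\sim p_{s_i}$. There are two cases in (6).

If $\Psi_0\le8k\sqrt d$, the definition of $K$ gives $H\Psi_0\le\ell^{-2}$. Lemma 10 applies, with $H\Psi_0\Lambda_k\le8Hk\sqrt d\,\Lambda_k$.

If $\Psi_0\le4\zeta$, either the block is quiet and $H\Psi_0\Lambda_k\lesssim\ell H^2\zeta^2$, or it is not quiet and $1\le16\ell^4H^2\zeta^2$.

Sum over the $O(\ell)$ possible values of $k$, and use Lemma 10(a) for the model error. This gives
$$\begin{aligned}\mathbb E\big[\min(1,\mathsf C_i)\mathbf 1_{k<K}\big]\lesssim{}&\ell^4H^2\,\mathbb E\zeta^2+H\sqrt d\sum_kk\,\mathbb E[\Lambda_k\mathbf 1_{\mathcal G}]\\&+\ell^2\eta H^2\theta(s_i)+\ell H\varepsilon_{\rm sc}^2/\eta+\mathrm{negl}.\end{aligned}$$

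Now sum over blocks, using Lemma 9, Lemma 10(c), (11) and $\sum_k1/k\le2$. By (1),
$$\beta\lesssim\ell^4H^2d^{3/2}+\ell^{14}Hd\,\varepsilon_{\rm sc}^2+\ell^3\eta Hd+\ell^2\varepsilon_{\rm sc}^2/\eta+\mathrm{negl}\lesssim\varepsilon^2\ell^{-6}.$$
Lemma 11 gives $\mathrm{TV}(\mathbb P,\mathbb Q)\lesssim\varepsilon\ell^{-3}$.

*The cost.* A block uses $O(\ell+\widehat\Psi/\sqrt d)$ evaluations. Let $\mathsf N$ be the total. Lemma 9, Cauchy–Schwarz and (11) give
$$\mathbb E_{\mathbb P}\min(\mathsf N,B_{\max})\lesssim\ell^2/H+B_{\max}(\pi+\mathrm{negl})\lesssim\ell^2/H .$$
The same bound holds under $\mathbb Q$, because $B_{\max}\mathrm{TV}(\mathbb P,\mathbb Q)\lesssim1/H$. By Markov's inequality, the cap is reached with probability $O(\varepsilon/\ell)$.

The total error is thus $O(\varepsilon/\ell)\le\varepsilon$, and the expected cost is at most $\ell^3/H$. Substituting the definitions of $H$ and $\eta$ completes the proof. ∎

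## C Proof of Theorem 3

### C.1 Upper bounds

Let $h\to0$ in Lemma 4. This gives $\dot{\bar x}_s=-e^{-s}\,\mathbb E_\nu[VG]$ and $\mathrm{kl}/b^2\to\frac12\mathbb E_\nu G^2$. By Cauchy–Schwarz and Fatou's lemma,
$$|\dot{\bar x}_s|^2\le\|M\|_{\rm op}\,\mathbb E_\nu G^2,\qquad \mathbb E_{p_s}\mathbb E_\nu G^2\le2\theta(s). \tag{12}$$

*Online.* By (12) and Lemma 5,
$$\mathbb E\int_0^1|\dot{\bar x}_s|\,ds\le\Big(\int_0^1\sqrt\theta\Big)^{1/2}\Big(2\int_0^1\theta\Big)^{1/2}\lesssim d^{3/4}.$$
Place a grid point whenever $\bar x$ has travelled one unit of arc length. Then $\mathcal R\le1$ and $\mathbb EB\lesssim d^{3/4}$.

*Offline.* We have $\|M\|_{\rm op}\le\mathbb E_\nu|Z|^2$, which exceeds $8d$ with probability at most $e^{-d}$. Also $|\dot{\bar x}_s|^2\lesssim\mathbb E_\nu|Z|^6$. Splitting on this event gives $\mathbb E|\dot{\bar x}_s|^2\lesssim d\,\theta(s)$. A uniform grid therefore has $\mathcal R\lesssim d^2/B^2$.

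### C.2 A distribution with one sharp turn at a random time

**Lemma 12.** *Let $\alpha=1/30$. For large $n$ there is a law on $\{\pm\alpha\}^n$ such that $q_s=|\bar x_s|/(\alpha\sqrt n)$ satisfies, for $0\le s<s'\le1$,*
$$\Pr(0.6<q_s<0.9)\le\gamma(s),$$
$$\Pr(q_s\le0.6,\ q_{s'}\ge0.9)\ge c(s'-s)-\gamma(s)-\gamma(s').$$
*Here $\gamma(s)=C(\log n)/n+\gamma_1(s)$, with $\gamma_1\ge0$ and $\int_0^1\gamma_1\lesssim n^{-3}$.*

*Proof.* Let $J=\lfloor n/100\rfloor$. For each $1\le j\le J$, draw a book of $\lceil e^j\rceil$ independent uniform words from the cube. The law picks $j$ uniformly and then a uniform word $X$ from book $j$. By Hoeffding's inequality, with probability $1-o(1)$ all pairs of words have inner product at most $\alpha^2n/4$ in absolute value.

Let $\bar p_s$ be the noisy law for the uniform measure on the cube, and let $\varphi$ be the standard Gaussian density. For $Y=e^sX+Z$, put
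$$\iota=\log\frac{\varphi(Z)}{\bar p_s(Y)}.$$
By symmetry, the law of $\iota$ is the same for every word. It is therefore independent of $j$ and of the books.

The variable $\iota$ is a sum of $n$ independent sub-Gaussian terms. Their common mean $I(s)$ is the mutual information of a binary-input Gaussian channel. On $[0,1]$ it satisfies $c\le I\le e^2\alpha^2/2<1/200$ and $I'\ge c$. Consequently,
$$\Pr(j\le\iota)=nI(s)/J+O(1/n),\qquad \Pr(|\iota-j|\le6\log n)\lesssim(\log n)/n .$$

Write $p_s(Y)/\bar p_s(Y)=A+A'$, where $A=e^\iota/(J\lceil e^j\rceil)$ is the contribution of the true word. For any books, $\Pr(A+A'<n^{-3})\le n^{-3}$. Averaged over the books, $\mathbb EA'\le1$. We can thus fix books with the inner-product property and
$$\int_0^1\Pr(A'>n^3)\,ds\le2n^{-3}.$$
Let $\gamma_1(s)$ be a large constant times $\Pr(A'>n^3)$.

Outside these exceptional events, the posterior weight $A/(A+A')$ of the true word is at least $1-1/n$ if $j\le\iota$, and at most $1/n$ otherwise.

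Let $w^*$ be the largest posterior weight. Given $Y$, the true word is the heaviest word with probability $w^*$. Hence
$$\Pr(0.1<w^*<1-1/n)\lesssim\gamma(s),\qquad \Pr(w^*\ge1-1/n)=nI(s)/J+O(\gamma(s)).$$

If $w^*\le0.1$, then $q_s^2\le0.1+\frac14<0.6^2$. If $w^*\ge1-1/n$, then $q_s\ge0.9$. Since $Y_s\sim p_s$ and $I'\ge c$, both claims follow after enlarging the constants in $\gamma$. ∎

### C.3 Offline lower bound

Take $n=d$. For a fixed grid interval $\mathcal I$, the mean square distance to the frozen value is at least the variance of $\bar x$ over $\mathcal I$. Its contribution to $\mathcal R$ is therefore at least
$$\frac1{2|\mathcal I|}\iint_{\mathcal I^2}\mathbb E|\bar x_s-\bar x_{s'}|^2\,ds\,ds'\ge cd\,|\mathcal I|^2-Cd\int_{\mathcal I}\gamma,$$
by Lemma 12.

Sum over the intervals and use $\sum|\mathcal I|^2\ge1/B$. Jensen's inequality handles a random grid independent of $Y$. We obtain
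$$\mathcal R\ge cd/\mathbb EB-C\log d .$$
So $\mathcal R\le1$ requires $\mathbb EB\gtrsim d/\log d$.

### C.4 Online lower bound

Let $n=\lfloor\sqrt d\rfloor$. Take $n_1=\lfloor c_1n/\log^2n\rfloor$ independent copies of the law in Lemma 12, and pad with zeros. The exact flows of the copies are independent.

*Short crossings.* Consider one copy. With probability $1-o(1)$ we have $|Y_0|\le2\sqrt n$. In that case $|Z|$ and $|V|$ are $O(\sqrt n)$ for all words and all $s\in[0,1]$, so $q_s$ is $O(n)$-Lipschitz.

By Lemma 12, with probability at least $c$ the function $q$ passes from $0.6$ to $0.9$. Its expected time strictly between these values is $O((\log n)/n)$.

Thus, with constant probability, the Lipschitz bound holds and there is a *crossing interval*. On it, $q$ runs from $0.6$ to $0.9$ while staying strictly between these values in the interior, and its length lies between $c/n$ and $C(\log n)/n$. Select one such interval when it exists.

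*Most crossings are disjoint.* Fix an interval of length $O((\log n)/n)$. If a crossing interval meets it, then $q$ spends time at least $c/n$ in $(0.6,0.9)$ within a fixed neighborhood of length $O((\log n)/n)$. By Lemma 12 and Markov's inequality, this has probability $O((\log^2n)/n)$.

Let $U$ count the copies whose crossing interval meets no other. By independence, $\mathbb EU\gtrsim n_1$ when $c_1$ is small.

*Cost of a crossing.* Suppose a crossing interval is divided among $j$ grid intervals. The frozen value of $q$ then takes at most $j$ values there. A subset of $[0.6,0.9]$ of measure at least $0.2$ lies at distance at least $0.05/j$ from all of them.

By the Lipschitz bound, $q$ spends time at least $c/n$ in this subset. Since $|\bar x|=\alpha\sqrt n\,q$, the crossing contributes at least $c/j^2$ to the risk.

The $U$ disjoint crossings satisfy $\sum j\le B+U$. The function $(u,v)\mapsto u^3/v^2$ is convex, so Jensen's inequality gives
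$$\mathcal R\gtrsim\mathbb E\frac{U^3}{(B+U)^2}\ge\frac{(\mathbb EU)^3}{(\mathbb EB+\mathbb EU)^2}.$$
Hence $\mathcal R\le1$ requires $\mathbb EB\gtrsim n_1^{3/2}\gtrsim d^{3/4}/\log^3d$. ∎
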